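# Hölder Stability of the Maximal Z-eigenspace of a Symmetric Tensor via Hodge Numbers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $\mathcal A$ be a real symmetric tensor of even order $m\ge4$ and dimension $n\ge2$. Li, Qi and Yu showed that the normalized eigenspace of the largest Z-eigenvalue is Hölder stable of order $1/d$ at $\mathcal A$, and that this eigenvalue is semismooth of order $1/d$, with $d=m(3m-3)^{n-1}-1$. We prove both statements for every $\mathcal A$ with

$$d=\frac{(m-1)^n+(-1)^n(m-1)}{m}+n-2 .$$

For $n\ge3$ this is below $(m-1)^{n-1}$, the value that Gwoździewicz's inequality gives when the normalized eigenspace is finite. We also obtain $d=\Pi$, the central coefficient of $(1+s+\dots+s^{m-2})^n$, in three cases: when $n=3$, when the maximal eigenvectors are isolated among the complex eigenvectors, and when the second-order condition fails in at most one direction at each of them. For fixed $m$, the number $\Pi$ has order $(m-1)^{n-1}/\sqrt n$. The resulting orders are optimal for $n=2$ and for $(m,n)=(4,3)$ and $(6,3)$, where they equal $1/(m-1)$, $1/7$ and $1/19$.

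KEY WORDS: Symmetric Tensor; Maximum Z-eigenvalue; Hölder Stability; Semismoothness; Łojasiewicz Inequality; Nearby Cycles

## 1. INTRODUCTION

A real symmetric tensor $\mathcal A=(\mathcal A_{i_1\cdots i_m})$ of order $m$ and dimension $n$ is determined by its form $\mathcal Ax^m=\sum\mathcal A_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$. A real number $\lambda$ is a Z-eigenvalue if $\mathcal Ax^{m-1}=\lambda x$ for some real unit vector $x$. We write $\lambda_1^Z(\mathcal A)$ for the largest one and $E_1^Z(\mathcal A)$ for the set of its unit eigenvectors. Throughout, $m\ge4$ is even and $n\ge2$.

Li, Qi and Yu [13, Theorems 4.1 and 4.2] proved that a perturbation of size $\epsilon$ keeps the maximal eigenvectors within $O(\epsilon^{1/d})$ of $E_1^Z(\mathcal A)$, and that $\lambda_1^Z$ is semismooth of order $1/d$, for $d=m(3m-3)^{n-1}-1$. Under a second-order condition they obtained $d=1$. Their exponent comes from the gradient inequality of D'Acunto and Kurdyka [4], as do the later exponents of Li, Mordukhovich and Pham [12]. Basu and Mohammad-Nezhad [2] treat general semialgebraic functions, with larger exponents. The best published bound we know is Gwoździewicz's [8]. Applied in an affine chart, it gives $d=(m-1)^{n-1}$, provided that $E_1^Z(\mathcal A)$ is finite.

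The number $(m-1)^{n-1}$ is a Bézout number. We replace it by sums of Hodge numbers, which are smaller. Put

$$\sum_jh_js^j=(1+s+\dots+s^{m-2})^n,\qquad \sigma=\frac{n(m-2)}2,\qquad \Pi=h_\sigma,$$

and define

$$d_r=r-1+\sum_{i=1}^rh_{\sigma+(2i-r-1)m/2}\qquad(1\le r\le n-1).\tag{1.1}$$

Then $d_1=\Pi$, and averaging over the $m$th roots of unity gives

$$d_{n-1}=\frac{(m-1)^n+(-1)^n(m-1)}m+n-2 .$$

Our main results, Theorems 4.1 and 4.2, give stability and semismoothness of order $1/d$ with

- $d=d_{n-1}$ for every tensor;
- $d=d_r$ if the second-order condition fails in at most $r$ directions at each maximal eigenvector;
- $d=\Pi$ if the maximal eigenvectors are isolated among the complex eigenvectors of the same eigenvalue;
- $d=\Pi=\frac34m(m-2)+1$ for every tensor of dimension three.

For $n\ge3$ we have $d_{n-1}<(m-1)^{n-1}$, and for fixed $m$ the ratio tends to $(m-1)/m$ as $n\to\infty$. Moreover $d_r<r(\Pi+1)$, and the local central limit theorem gives

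$$\Pi\sim(m-1)^n\sqrt{\frac{6}{\pi n\,m(m-2)}}\qquad(n\to\infty).$$

So in the isolated case, or when $r=o(\sqrt n)$, the gain over the Bézout number is unbounded. The table lists some values of $d$. The starred ones are shown to be optimal for their column.

| $(m,n)$ | [13] | [8], finite eigenspace | here, all tensors | here, isolated case or $r=1$ |
|---|---|---|---|---|
| $(4,3)$ | 323 | 9 | 7* | 7* |
| $(6,3)$ | 1349 | 25 | 19* | 19* |
| $(4,4)$ | 2915 | 27 | 23 | 19* |
| $(4,10)$ | 1549681955 | 19683 | 14771 | 8953 |

The number $\Pi$ is classical. It occurs in the Petrovskii–Oleinik inequality, which Arnold [1] interpreted through Hodge theory, and in Varchenko's bound for the number of singular points of a hypersurface [26]. Gusein-Zade and Nekhoroshev [7] obtained the corresponding bound for one $A_k$ point of a plane curve. Our contribution is to bound Łojasiewicz exponents by such numbers, also at non-isolated singularities. The tools are Saito's mixed Hodge modules [20, 21], Teissier's polar quotients [25], and a variant of the semicontinuity argument of Varchenko and Steenbrink [24, 26].

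Section 2 collects the results that we quote. Section 3 proves two gradient inequalities for forms, and Section 4 derives stability and semismoothness from them. Section 5 gives the extremal examples, and Section 6 lists what remains open.

## 2. PRELIMINARIES

Tensors carry the Euclidean inner product, and $x^m$ is the rank-one tensor of $x$. The letters $c,C$ denote positive constants.

**Lemma 2.1** ([13, Section 3]). *The function $\lambda_1^Z$ is convex and $\lambda_1^Z(\mathcal A)=\max_{\|x\|=1}\mathcal Ax^m$. The set of maximizers is $E_1^Z(\mathcal A)$, and $\partial\lambda_1^Z(\mathcal A)=\operatorname{conv}\{u^m:u\in E_1^Z(\mathcal A)\}$.*

We say that a holomorphic function $f$ satisfies $(\mathrm G_d)$ at a zero $p$ if

$$|f|^d\le C\|\nabla f\|^{d+1}\quad\text{near }p. \tag{$\mathrm G_d$}$$

This property persists when $d$ increases. Let $\Phi$ and $G$ be forms of the same degree, with $\Phi(u)=0\ne G(u)$. If $\Phi/G$ satisfies $(\mathrm G_d)$ at $[u]\in\mathbb P^{n-1}$, then $\Phi$ satisfies it at $u$, because Euler's identity gives $|\Phi|\le C\|\nabla\Phi\|$.

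**Lemma 2.2.** *Let $\Phi$ be a real form whose zero set $E$ on the unit sphere is nonempty. If $\Phi$ satisfies $(\mathrm G_d)$ at each point of $E$, then $|\Phi(x)|\ge c\operatorname{dist}(x,E)^{d+1}$ on the unit sphere.*

This is the usual passage from a gradient inequality to a local error bound (apply [13, Lemma 4.2] to $\Phi^2$), followed by compactness. Note that $\operatorname{dist}(x,E)\le2\operatorname{dist}(x,\Phi^{-1}(0))$ for unit vectors $x$.

**Lemma 2.3** (Teissier [25]). *Let $f$ vanish at $0$ and have an isolated critical point there, with Milnor number $\mu$. In general linear coordinates $(t,y)$, the polar curve $\Gamma=\{\partial f/\partial y=0\}$ is reduced and $t$ vanishes identically on none of its branches. Let $\theta$ be the maximum of $\operatorname{ord}f/\operatorname{ord}t$ over these branches. Then $2\le\theta\le\mu+1$, and $|f|^{1-1/\theta}\le C\|\nabla f\|$ near $0$.*

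**Lemma 2.4** (Griffiths; Steenbrink [22]). *Let $Y$ be a smooth hypersurface of degree $m$ in $\mathbb P^{n-1}$, or the double cover of $\mathbb P^{n-1}$ branched along one. Put $\ell=\dim Y$. Then $h^{j,\ell-j}_{\rm prim}(Y)=h_{\sigma+(2j-\ell)m/2}$.*

We use standard facts on perverse sheaves [6] and mixed Hodge modules [20, 21]. Nearby cycles $\psi$ and vanishing cycles $\phi$ are shifted so as to preserve perversity. The logarithm of the unipotent part of the monodromy is denoted by $N$.

Let $f$ be a nonconstant regular function on a smooth variety $X$, with Jacobian ideal $J$. The graph module $B_f=\bigoplus_{j\ge0}\mathcal O_X\partial_t^j\delta$ has the filtration $F_k=\bigoplus_{j\le k}\mathcal O_X\partial_t^j\delta$ and the Kashiwara–Malgrange filtration $V^\alpha$. Here

$$t\cdot g\partial_t^j\delta=fg\,\partial_t^j\delta-jg\,\partial_t^{j-1}\delta .$$

We need the following facts.

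**(V1)** For $0<\alpha\le1$, the module $\operatorname{gr}_V^\alpha$ corresponds to the part $\psi_{f,\exp(-2\pi i\alpha)}$ of the nearby cycles of the constant sheaf. The nilpotent operator $\partial_tt-\alpha$ corresponds to a nonzero multiple of $N$. Also $tV^{>0}=V^{>1}$.

**(V2)** Let $I_k\subset\mathcal O_X$ be the nonzero ideal of coefficients of $\partial_t^k\delta$ in elements of $F_k\cap V^{>0}$. Locally, $I_{k+1}=JI_k$ for all large $k$ [9, Lemma 1.1 and (1.1.15)].

**(V3)** If $f(p)=0$, $df(p)=0$ and the Hessian at $p$ has rank at least $2q$, then $F_{q-1}\subset V^1$ near $p$. Indeed, for $q\ge1$, restriction to a subvariety on which $f$ has a Morse point shows that the minimal exponent is at least $q$ [16, Theorem E(1)]. This is equivalent to the stated inclusion [19, (1.3.8)].

## 3. THE GRADIENT INEQUALITY FOR FORMS

For a zero $p$ of $f$, let $\nu_\alpha$ be the least $\nu\ge0$ such that $(\partial_tt-\alpha)^\nu$ annihilates the stalk of $\operatorname{gr}_V^\alpha$ at $p$. We begin with an auxiliary consequence of Saito's theory. Its proof is close to the way Jung, Kim, Saito and Yoon [9] bound the Briançon–Skoda exponent, and rests on the principle, due to Scherk and Varchenko, that multiplication by $f$ is the symbol of $N$.

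**Lemma 3.1.** *Put $D=\sum_{0<\alpha\le1}\nu_\alpha$. Then $f$ satisfies $(\mathrm G_{D-1})$ at $p$.*

*Proof.* Work in the stalks at $p$. The operator $\beta=\prod_\alpha(\partial_tt-\alpha)^{\nu_\alpha}$ maps $V^{>0}$ into $V^{>1}=tV^{>0}$. Let $\xi\in F_k\cap V^{>0}$ have top coefficient $g$. Then $\beta\xi\in F_{k+D}$ has top coefficient $f^Dg$.

Write $\beta\xi=t\xi'$ with $\xi'\in V^{>0}$. Since $t$ multiplies top coefficients by $f$, the element $\xi'$ lies in $F_{k+D}$ and has top coefficient $f^{D-1}g$. By (V2), for large $k$,

$$f^{D-1}I_k\subset I_{k+D}=J^DI_k .$$

If $g_1,\dots,g_s$ generate $I_k$, it follows that $|f|^{D-1}\max|g_i|\le C\|\nabla f\|^D\max|g_i|$ near $p$. Cancel $\max|g_i|$ on the dense set where it is nonzero, and use continuity. □

The main work is to bound $D$ by global data. Fix a nonzero complex form $\Phi$ of degree $m$, a point $p=[u]$ with $\nabla\Phi(u)=0$, and $e\in\{0,1\}$.

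If $e=0$, let $T=\mathbb P^{n-1}$. If $e=1$, let $T$ be the total space of $\mathcal O(m/2)$, with fibre coordinate $w$, and identify $\mathbb P^{n-1}$ with its zero section. Put $\ell=n-2+e$. For a form $G$ of degree $m$ define

$$Y_\eta=\{\Phi+ew^2=\eta G\}\subset T,\qquad X=T\setminus\{G=0\},\qquad f=\frac{\Phi+ew^2}{G}.$$

Fix a Whitney stratification of $Y_0$ in which the singular locus is a union of strata. It satisfies Thom's condition for every local equation of $Y_0$ [3]. Then choose $G$ general. In particular, $G(p)\neq0$, and $\{G=0\}$ is smooth and transverse to all strata.

For small $\eta\ne0$, the variety $Y_\eta$ is as in Lemma 2.4. Since $\partial f/\partial w=0$ on $\{w=0\}$, property $(\mathrm G_d)$ for $f$ at $p$ implies it for $\Phi$ at $u$.

Let $\Psi$ be the mixed Hodge module on $Y_0$ given by the non-unipotent nearby cycles of this family. It is self-dual, $\mathbb D\Psi\cong\Psi(\ell)$. Its restriction to $X$ is $\psi_{f,\ne1}$, which is constructible for our stratification and supported in $\mathbb P^{n-1}$. The group $H^0(Y_0,\Psi)$ is the non-unipotent part of the limit mixed Hodge structure $H^\ell(Y_\infty)$, and hence lies in its primitive part.

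**Lemma 3.2.** *Let $Q$ be a nonzero subquotient of the complex perverse sheaf underlying $\Psi$. Then $H^i(Y_0,Q)=0$ for $i\ne0$, and $H^0(Y_0,Q)\ne0$.*

*Proof.* Let $\iota$ be the inclusion of $Y_0\cap\{G=0\}$. The family has no vanishing cycles along this set (cf. [18, Proposition 5.1]). To see this, take local coordinates $(x,z)$ in which $z$ is the local equation of $G$, and let $g(x,z)$ be that of $Y_0$. By transversality and Thom's second isotopy lemma, a homeomorphism preserving $z$ turns $g(x,z)$ into $g(x,0)$. The Milnor fibre $\{g(x,0)=\eta z\}$ then projects homeomorphically onto a Milnor tube of $g(\cdot,0)$, which is contractible.

Thus $\iota^*\Psi=0$, and $\iota^!\Psi=0$ by duality. For a perverse sheaf, the vanishing of both $\iota^*$ and $\iota^!$ means that the maps $\operatorname{can}$ and $\operatorname{var}$ between $\psi_{z,1}$ and $\phi_{z,1}$ are isomorphisms. Their composite is nilpotent, so this is equivalent to $\psi_{z,1}=\phi_{z,1}=0$. These two functors are exact, and therefore $\iota^*Q=\iota^!Q=0$. Consequently

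$$H^i(Y_0,Q)=H^i(Y_0\cap X,Q)=H^i_c(Y_0\cap X,Q).$$

Since $Y_0\cap X$ is affine, Artin's vanishing theorem gives the first assertion.

It remains to show that $\chi(Y_0\cap X,Q)>0$. By the index formula for perverse sheaves [6], the stalk Euler characteristic of $Q$ on $X$ is

$$\sum_Zm_Z(-1)^{\dim Z}\operatorname{Eu}_Z .$$

Here $Z\subset\mathbb P^{n-1}$ runs over closures of strata, $\operatorname{Eu}_Z$ is the local Euler obstruction, and the integers $m_Z\ge0$ are not all zero.

Let $H$ be the hyperplane class and $c_*$ MacPherson's transformation [14]. For a fixed constructible function $\varphi$ on $\mathbb P^{n-1}$ and general $G$,

$$\chi(\{G\ne0\},\varphi)=\int\frac{c_*(\varphi)}{1+mH}.$$

Indeed, $\varphi$ is a combination of direct images of constant functions on smooth projective varieties, and for these the formula follows from Bertini's theorem and adjunction. The finitely many $Z$ do not depend on $G$, so the formula applies to each $\operatorname{Eu}_Z$.

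The class $c_*(\operatorname{Eu}_Z)$ is the image of the total Chern class of the Nash bundle on the Nash blow-up $\widetilde Z$. Put $k=\dim Z$. Let $\mathcal P$ be the dual of the bundle of affine tangent spaces on $\widetilde Z$; it is globally generated of rank $k+1$. The Euler sequence and the identity $c(\mathcal P(-1))=\sum_i c_i(\mathcal P)(1-H)^{k+1-i}$ give

$$(-1)^k\chi(Z\cap X,\operatorname{Eu}_Z)=\int_{\widetilde Z}\frac{c(\mathcal P(-1))}{1-mH}=\sum_{j=0}^k\frac{(m-1)^{j+1}+(-1)^j}{m}\int_{\widetilde Z}c_{k-j}(\mathcal P)H^j .$$

All terms are nonnegative, and the term with $j=k$ is positive. □

**Proposition 3.1.** *Let $\Phi$ be a nonzero complex form of degree $m$, and let $u\neq0$ satisfy $\nabla\Phi(u)=0$. If $\operatorname{rank}\nabla^2\Phi(u)\ge n-1-r$, where $1\le r\le n-1$, then $\Phi$ satisfies $(\mathrm G_{d_r})$ at $u$.*

*Proof.* Choose $e$ so that $\ell+1-r=2q$ is even. The Hessian of $f$ at $p$ then has rank at least $2q$.

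*The eigenvalues different from one.* Take a composition series of $\Psi$ in the category of mixed Hodge modules. Let $M$ be a factor whose support $Z$ contains $p$. It is pure with strict support $Z$.

In the indexing for right modules, $F_k\operatorname{gr}_V^\alpha$ is the step $F_{k-\ell}$ of the Hodge filtration of $\Psi$ [9, (1.1.4) and (1.1.12)]. By (V3), $F_{q-1-\ell}M$ vanishes near $p$. It therefore vanishes everywhere, since otherwise it would generate a nonzero submodule supported on a proper closed subset of $Z$. Taking the direct image to a point gives $F^{\ell-q+1}H^0(Y_0,M)=0$.

The same argument applies to $(\mathbb DM)(-\ell)$, which is also a factor of $\Psi$ with support $Z$. By duality,

$$\operatorname{gr}_F^jH^0(Y_0,M)=0\qquad\text{unless }q\le j\le\ell-q.\tag{3.1}$$

For $0<\alpha<1$ and $0\le i<\nu_\alpha$, the quotient $N^i\operatorname{gr}_V^\alpha/N^{i+1}\operatorname{gr}_V^\alpha$ is nonzero near $p$. Hence the complex perverse sheaf of $\Psi$ has at least $\sum_{\alpha<1}\nu_\alpha$ simple factors, counted with multiplicity, whose support contains $p$. These are factors of the modules $M$ above.

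By Lemma 3.2, $H^0$ is exact on subquotients of $\Psi$, and each simple factor contributes at least one dimension. Passage to the limit preserves $\dim\operatorname{gr}_F^j$. So (3.1) and Lemma 2.4 give

$$\sum_{\alpha<1}\nu_\alpha\le\sum_{j=q}^{\ell-q}h^{j,\ell-j}_{\rm prim}(Y_\eta)=d_r-r+1.\tag{3.2}$$

*The eigenvalue one.* By the splitting lemma, $f=g(y)+z_1^2+\dots+z_{2q}^2$ in analytic coordinates at $p$, with $y\in\mathbb C^r$. If $g\equiv0$, then $(\mathrm G_1)$ holds and we are done.

Otherwise the monodromy theorem gives $N^r=0$ on $\psi_g$. For the constant sheaf on a manifold, $\operatorname{can}$ is surjective and $\operatorname{var}$ is injective. Thus $\phi_{g,1}$ is the image of $N$ on $\psi_{g,1}$, and $N^{r-1}=0$ on $\phi_{g,1}$.

A nondegenerate quadric in an even number of variables has trivial monodromy. By the Thom–Sebastiani isomorphism [15], $N^{r-1}=0$ on $\phi_{f,1}$ near $p$. Hence $N^r=\operatorname{var}\circ N^{r-1}\circ\operatorname{can}=0$ on $\psi_{f,1}$ near $p$, so $\nu_1\le r$.

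Together with (3.2), this gives $D\le d_r+1$. Now apply Lemma 3.1. □

At an isolated singularity one Hodge number suffices, whatever the rank of the Hessian.

**Proposition 3.2.** *Let $\Phi$ be a complex form of degree $m$, and let $[u]$ be an isolated singular point of $\{\Phi=0\}\subset\mathbb P^{n-1}$. Then $\Phi$ satisfies $(\mathrm G_\Pi)$ at $u$.*

*Proof.* For $n=2$ this follows from Proposition 3.1. Let $n\ge3$, and choose $e$ so that $\ell=2q$ is even. Then $f$ has an isolated critical point at $p$, with Milnor number $\mu$ and Milnor fibre $M_f$. Give $H^{2q}(M_f)$ its mixed Hodge structure [23], and let $K$ be the image of $H^{2q}_c(M_f)\to H^{2q}(M_f)$. For a mixed Hodge structure $L$, write $\gamma(L)=\dim\operatorname{gr}_F^qL$. This is additive in exact sequences.

*Step 1: a deformation to $A_k$.* Fix a degree $a\ge\mu+2$. By finite determinacy and Bertini's theorem, there is a hypersurface $W_0\subset\mathbb P^{2q+1}$ of degree $a$ whose only singular point is the affine origin, and whose affine equation $\tilde f$ is right equivalent to $f$ there. Apply Lemma 2.3 to $\tilde f$, and put $k=\lceil\theta\rceil-1\le\mu$. Then $(\mathrm G_k)$ holds, so it suffices to prove $k\le\Pi$.

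On a branch of $\Gamma$ attaining $\theta$, the function $\tilde f$ is a Puiseux series $\varphi(t)$ with leading exponent $\theta$. Let $x_\tau$ be a point of this branch with $t=\tau\ne0$ small. Let $P_\tau(t)$ be the Taylor polynomial of degree $k$ of $\varphi$ at $\tau$. Since $\varphi^{(j)}(\tau)=O(|\tau|^{\theta-j})$ and $k<\theta$, we have $P_\tau\to0$ as $\tau\to0$. Also $\varphi^{(k+1)}(\tau)\ne0$, because $\theta(\theta-1)\cdots(\theta-k)\neq0$.

As $\Gamma$ is reduced and $t$ is a local coordinate on it at $x_\tau$, the matrix $\partial^2\tilde f/\partial y^2$ is invertible there. By the Morse lemma with parameter, $\{\tilde f=P_\tau(t)\}$ has an $A_k$ point at $x_\tau$. Adding a small general polynomial of degree at most $a$ that vanishes to order $\mu+2$ at $x_\tau$ preserves this point and removes all other singularities.

Hypersurfaces whose only singularity is one $A_k$ point form a constructible set, and $W_0$ lies in its closure. By curve selection, $W_0$ is the limit of an algebraic family $W_s$ of such hypersurfaces.

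*Step 2: $k\le\gamma(K)$.* Let $W$ be a hypersurface of degree $a$ with a single singular point, whose Milnor fibre is $M$. A smoothing gives an exact sequence of mixed Hodge structures [23]

$$0\to H^{2q}(W)\to H^{2q}(W_\infty)\to H^{2q}(M).\tag{3.3}$$

By Poincaré duality, the image of $H_c^{2q}(M)$ in the middle term is $H^{2q}(W)^\perp$. Let $h$ be the Hodge number $h^{q,q}$ of a smooth hypersurface of degree $a$.

For an $A_k$ point, $H^{2q}(M)$ has dimension $k$, Hodge type $(q,q)$ and a nondegenerate intersection form. So for $W=W_s$ the last map in (3.3) is onto. The groups $H^{2q}(W_s)$ thus form a polarizable variation of pure Hodge structure, with nondegenerate cup product and $h^{q,q}=h-k$.

Let $L$ be its limit at $s=0$, and let $L'$ be the limit for the smoothing $\{\tilde f=\eta\}$ of $W_0$. Then $\gamma(L)=h-k$ and $\gamma(L')=h$.

Put $H_0=H^{2q}(W_0)$, and let $R$ be the radical of its cup product. Specialization maps $H_0$ to $L$ and to $L'$, preserving mixed Hodge structures and cup products. The map to $L'$ is injective by (3.3). The map to $L$ is injective because specialization to a nearby smooth hypersurface factors through it.

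Since $L/H_0^\perp\cong H_0^\vee(-2q)$ and $H_0\cap H_0^\perp=R$, we have

$$\gamma(L)=\gamma(H_0)+\gamma(R)+\gamma(H_0^\perp/R)\ge\gamma(H_0)+\gamma(R).$$

The same equality holds in $L'$. There (3.3) identifies $H_0^\perp/R$ with $K$, which is therefore a mixed Hodge substructure of $H^{2q}(M_f)$. Hence $h-k\ge h-\gamma(K)$.

*Step 3: $\gamma(K)\le\Pi$.* Restriction $H^{2q}(Y_\infty)\to H^{2q}(M_f)$ is a morphism of mixed Hodge structures. Its image contains $K$, since the map from $H_c^{2q}(M_f)$ factors through $H^{2q}(Y_\eta)$. It annihilates the $q$th power of the hyperplane class, so the primitive part has the same image. By Lemma 2.4, $\gamma(K)\le h^{q,q}_{\rm prim}(Y_\eta)=\Pi$. □

## 4. STABILITY ANALYSIS OF THE NORMALIZED EIGENSPACE

To a tensor $\mathcal A$ we attach the nonnegative form

$$\Phi_{\mathcal A}(x)=\lambda_1^Z(\mathcal A)(x^Tx)^{m/2}-\mathcal Ax^m .$$

Its zeros on the unit sphere are the points of $E_1^Z(\mathcal A)$. At such a point $u$, the gradient vanishes and $\nabla^2\Phi_{\mathcal A}(u)u=0$. We call

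$$r(u)=n-1-\operatorname{rank}\nabla^2\Phi_{\mathcal A}(u)$$

the *degeneracy* of $u$. The second-order condition [13, (4.5)] says that $r(u)=0$.

**Theorem 4.1.** *Let $\mathcal A$ be a real symmetric tensor of even order $m\ge4$ and dimension $n\ge2$. There is a constant $C$, depending on $\mathcal A$, such that*

$$\operatorname{dist}\big(v,E_1^Z(\mathcal A)\big)\le C\|\mathcal B-\mathcal A\|^{1/d}\tag{4.1}$$

*for all symmetric tensors $\mathcal B$ and all $v\in E_1^Z(\mathcal B)$, where $d$ may be chosen as follows.*

*(i) Without further assumptions, $d=\dfrac{(m-1)^n+(-1)^n(m-1)}m+n-2$.*

*(ii) If $1\le r\le n-1$ and $r(u)\le r$ for all $u\in E_1^Z(\mathcal A)$, then $d=d_r$. In particular, $d=\Pi$ for $r=1$.*

*(iii) If each $u\in E_1^Z(\mathcal A)$ is isolated among the complex solutions of $\mathcal Ax^{m-1}=\lambda_1^Z(\mathcal A)x$, $x^Tx=1$, then $d=\Pi$.*

*(iv) If $n=3$, then $d=\Pi=\frac34m(m-2)+1$, without further assumptions.*

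*Proof.* Write $\Phi=\Phi_{\mathcal A}$ and $E=E_1^Z(\mathcal A)$. We first show in each case that

$$\Phi(x)\ge c\operatorname{dist}(x,E)^{d+1}\qquad(\|x\|=1).\tag{4.2}$$

This is trivial if $\Phi\equiv0$, so assume otherwise.

[Proof of (i) and (ii)] Combine Proposition 3.1 with Lemma 2.2. Part (i) is the case $r=n-1$.

[Proof of (iii)] On $\{x^Tx=1\}$ we have $\nabla\Phi(x)=m(\lambda_1^Z(\mathcal A)x-\mathcal Ax^{m-1})$. The assumption therefore says that each $[u]$ is an isolated singular point of $\{\Phi=0\}$. Combine Proposition 3.2 with Lemma 2.2.

[Proof of (iv)] Put $m=2k$, so that $\Pi=3k(k-1)+1$. Write $\Phi=A^2B$, where $A$ and $B$ are real forms, $B\ge0$ is squarefree, $\deg A=a$ and $\deg B=2b$. Then $k=a+b$. Put $\delta=\operatorname{dist}(x,E)\le2$. The real zeros of every factor lie in $E$, and a factor without real zeros is bounded away from zero on the sphere.

An irreducible real factor $A_i$ of $A$, of degree $a_i$, defines a reduced plane curve. Its Milnor numbers are at most $(a_i-1)^2$ by Bézout's theorem. Lemmas 2.3 and 2.2 give $|A_i|\ge c\delta^{(a_i-1)^2+1}\ge c'\delta^{a_i^2}$. Multiplying, we get $A^2\ge c\delta^{2a^2}$.

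If $b=0$, then (4.2) follows from $2k^2\le3k(k-1)+2$. If $b\ge1$, then $B\ge c\delta^{3b(b-1)+2}$. This is elementary for $b=1$. For $b\ge2$ it follows from Proposition 3.2 and Lemma 2.2, because $B$ is squarefree. Now (4.2) follows from

$$3k(k-1)-3b(b-1)=3a^2+6ab-3a\ge2a^2 .$$

We deduce (4.1) from (4.2) as in [13]. Put $\Delta=\mathcal B-\mathcal A$, and let $u\in E$ be nearest to $v$. Since $\mathcal Bv^m\ge\mathcal Bu^m$,

$$c\|v-u\|^{d+1}\le\Phi(v)=\mathcal Au^m-\mathcal Av^m\le\langle\Delta,v^m-u^m\rangle\le m\|\Delta\|\,\|v-u\|.\tag{4.3}$$

This proves (4.1). □

### Semismoothness of the Maximum Z-eigenvalue Function

**Theorem 4.2.** *In each case of Theorem 4.1, $\lambda_1^Z$ is semismooth of order $1/d$ at $\mathcal A$. More precisely, for all symmetric $\Delta$ and all $\mathcal V\in\partial\lambda_1^Z(\mathcal A+\Delta)$,*

$$\big|\lambda_1^Z(\mathcal A+\Delta)-\lambda_1^Z(\mathcal A)-\langle\mathcal V,\Delta\rangle\big|\le C\|\Delta\|^{1+1/d}.\tag{4.4}$$

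*Proof.* By Lemma 2.1 it suffices to treat $\mathcal V=v^m$ with $v\in E_1^Z(\mathcal A+\Delta)$. The left side of (4.4) then equals $\Phi_{\mathcal A}(v)$. By (4.3) and (4.1), this is at most $C\|\Delta\|^{1+1/d}$. □

## 5. SHARPNESS OF THE EXPONENTS

**Lemma 5.1.** *Let $\Phi\ge0$ be a form of degree $m$ whose only real projective zero $[u]$ is an $A_k$ point. Define $\mathcal A$ by $\mathcal Ax^m=-\Phi(x)$. Then (4.1) and (4.4) both fail for every real $d$ with $0<d<k$.*

*Proof.* We have $\lambda_1^Z(\mathcal A)=0$ and $E_1^Z(\mathcal A)=\{\pm u\}$. In suitable real analytic coordinates on the sphere near $u$, $\Phi=s^{k+1}+\sum z_i^2$, with $k$ odd. Hence $\Phi\ge c\operatorname{dist}(\cdot,\{\pm u\})^{k+1}$ on the sphere.

Let $a\perp u$ be the unit vector tangent to the positive $s$-axis, and put $\mathcal Hx^m=(a^Tx)(u^Tx)^{m-1}$. Evaluating on that axis, with $s$ a small multiple of $\epsilon^{1/k}$, gives

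$$\lambda_1^Z(\mathcal A+\epsilon\mathcal H)\ge c\,\epsilon^{1+1/k}$$

for small $\epsilon>0$. For $v\in E_1^Z(\mathcal A+\epsilon\mathcal H)$, the left side is at most $\epsilon|a^Tv|\le\epsilon\operatorname{dist}(v,\{\pm u\})$. So this distance is at least $c\,\epsilon^{1/k}$, and the left side of (4.4) for $\mathcal V=v^m$ is $\Phi(v)\ge c'\epsilon^{1+1/k}$. □

**Example 5.1.** The classical chain of squares (cf. [11])

$$\Phi=x_1^m+\sum_{i=1}^{n-2}\big(x_ix_n^{m/2-1}-x_{i+1}^{m/2}\big)^2$$

has a single real projective zero, of type $A_k$ with $k=2(m/2)^{n-1}-1$. This equals $\Pi$ for $n=2$ and for $(m,n)=(4,3)$.

The next examples come from real K3 surfaces, by the lattice method used, for instance, in [5]. Quartic surfaces with an $A_{19}$ point go back to Kato and Naruki [10]. What we need in addition is nonnegativity.

**Proposition 5.1.** *There are a nonnegative ternary sextic and a nonnegative quaternary quartic, each having a single real projective zero, of type $A_{19}$.*

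*Proof.* Take generators $f_1,\dots,f_{10}$ with $f_i\cdot f_j=1-\delta_{ij}$, and adjoin $g=\frac13\sum f_i$. Then $g\cdot f_i=3$ and $g^2=10$. The resulting lattice $\Lambda_0$ is even and unimodular of signature $(1,9)$, so $\Lambda_0\cong U\oplus E_8$. Thus $\Lambda=U\oplus\Lambda_0\oplus\Lambda_0$ is the K3 lattice. Let $a,b$ be the standard isotropic basis of its first summand.

The involution $\iota(x,x',x'')=(-x,-x'',-x')$ has invariant lattice $U(2)\oplus E_8(2)$. The vectors

$$e_i=(0,f_i-f_{i+1},0),\qquad e_{20-i}=(0,0,f_i-f_{i+1})\quad(1\le i\le9),\qquad e_{10}=(a-b,f_{10},f_{10})$$

form a basis of a negative definite root lattice $R$ of type $A_{19}$, and $\iota e_i=-e_{20-i}$. The vectors

$$y_1=(a+b,0,0),\qquad y_2=(3a-3b,g,g),\qquad y_3=(0,g,-g)$$

are orthogonal to $R$ and to one another, with squares $2,2,20$. The involution negates $y_1,y_2$ and fixes $y_3$.

For the sextic take $(y,y')=(y_1,y_2)$, and for the quartic take $(y,y')=(y_1+y_2,y_1-y_2)$. Put $\omega=y_3+i\rho y'$, where $\rho>0$ and $\rho^2y'^2=20$. Then $\omega^2=0$, $\omega\cdot\bar\omega>0$ and $\iota\omega=\bar\omega$.

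By surjectivity of the period map, there is a marked K3 surface $S$ with period $\omega$. Its Picard lattice spans $\mathbb Qy\oplus(R\otimes\mathbb Q)$. Let $\kappa_0\in R\otimes\mathbb Q$ satisfy $\kappa_0\cdot e_i=1$ for all $i$, and put $\kappa=My+\kappa_0$ with $M$ large. Then $\iota\kappa=-\kappa$.

The minimal vectors in the nonzero classes of $R^*/R$ have squares $-j(20-j)/20$, for $1\le j\le19$. It follows that the vectors of square $-2$ in $R^*$ lie in $R$, and that $R^*$ has no vector of square $-\frac14$, $-\frac12$ or $-1$.

By the first fact, the roots of $\operatorname{Pic}S$ orthogonal to $y$ are those of $R$. After changing the marking by a sign and by the Weyl group, we may assume that $\kappa$ is ample and $y$ is nef.

By the second fact, no isotropic $\xi\in\operatorname{Pic}S$ has $\xi\cdot y=1$, and in the quartic case none has $\xi\cdot y=2$. Indeed, the projection of $\xi$ to $R^*$ would have square $-(\xi\cdot y)^2/y^2$. By Saint-Donat's theorem [27], $|y|$ therefore maps $S$ either two-to-one onto a plane with a sextic branch curve, or birationally onto a quartic surface. The sextic or quartic has a single singular point, of type $A_{19}$.

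Since $\iota\omega=\bar\omega$ and $\iota\kappa=-\kappa$, the Torelli theorem realizes $\iota$ by an antiholomorphic involution of $S$. An involution with invariant lattice $U(2)\oplus E_8(2)$ has no fixed points [17, Theorem 3.10.6].

The involution descends to the projective space and fixes the singular point, so in suitable coordinates it is complex conjugation. The defining form can thus be taken real. Any further real zero would lift to a fixed point on $S$, so the singular point is the only one. Its complement in real projective space is connected, and hence the form or its negative is nonnegative. □

Both forms have $k=19=\Pi$, and their tensors satisfy (iii), and (ii) with $r=1$, of Theorem 4.1. We obtain the following.

**Corollary 5.1.** *The best order of Hölder stability, and of semismoothness, valid at all tensors is $1/(m-1)$ for $n=2$, $1/7$ for $(m,n)=(4,3)$, and $1/19$ for $(m,n)=(6,3)$. For $(m,n)=(4,4)$ it lies between $1/23$ and $1/19$. It equals $1/19$ on the tensors covered by Theorem 4.1(iii), and on those covered by Theorem 4.1(ii) with $r=1$.*

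## 6. CONCLUSION AND REMARKS

We have bounded the stability and semismoothness exponents of the largest Z-eigenvalue of an even order symmetric tensor by sums of Hodge numbers. For the space tensors of [13], where $(m,n)=(4,3)$, the order $1/323$ is replaced by the optimal order $1/7$. Some questions remain.

- We have not proved that $d=\Pi$ is valid for all tensors when $n\ge4$. Our argument allows the monodromy eigenvalues of a highly degenerate non-isolated singularity to spread over several Hodge levels.
- For large $n$, a gap exponential in $n$ remains between Example 5.1 and Theorem 4.1. Section 3 applies to arbitrary complex forms, so a further improvement might come from using the nonnegativity of $\Phi_{\mathcal A}$.
- We do not know whether $\frac34m(m-2)+1$ is attained in dimension three when $m\ge8$.
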